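# Uniform consistency, tail collapse and the minimax rate on the whole support for current status right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonparametric maximum likelihood estimator (MLE) of the survival function $S$ from current status right-censored data on the whole support $[0,\tau)$. All distributions are continuous, and those of the censoring and inspection times are strictly increasing on the support. Unlike the Kaplan–Meier estimator, the MLE need not be uniformly consistent. If $S$ levels off before $\tau$, it is uniformly consistent if and only if the total cumulative hazard at the inspection time has a slowly varying tail.

Further results concern power-type tails with no inspections after $\tau$. For $S(\tau)>0$ we determine exactly the intervals on which the MLE is consistent. Beyond them it collapses to zero, with an exponent that does not depend on $S$. Under two-sided power bounds, and apart from one borderline case, we find the minimax rate of uniform convergence. The MLE attains it when stopped by a rule without tuning parameters. If the failure and censoring densities are comparable to the inspection density, the collapse is to $n^{-1/12+o_P(1)}$ at the last observed survivor, and the minimax rate is $n^{-1/5}$.

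## 1. Introduction

Let $T^\circ$ be a failure time, possibly infinite, and let $U^\circ$ be a censoring time, with survival functions $S$ and $Q$. Put $X=T^\circ\wedge U^\circ$. Let $Y=1$ if $T^\circ\le U^\circ$ and $Y=2$ otherwise. In the current status right-censored data model of Malov [13, 14], each subject is inspected once, at a time $T$ with distribution function $G$. The three times are independent. We observe $n$ independent copies of $(T,\Delta)$, where
$$\Delta^k=1_{\{X\le T,\,Y=k\}},\quad k=1,2,\qquad \Delta^3=1_{\{X>T\}} .$$
These are current status data with two competing risks. The sub-distribution functions and the overall survival function are
$$F_1(t)=-\int_0^tQ\,dS,\qquad F_2(t)=-\int_0^tS\,dQ,\qquad R=SQ=1-F_1-F_2 .$$
The target is $S$. Its MLE $\widehat S_n$ is the product-limit transform of the MLE of $(F_1,F_2)$, and it plays the role of the Kaplan–Meier estimator in this model.

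The MLE of $(F_1,F_2)$ goes back to Hudgens, Satten and Longini [6] and Jewell, van der Laan and Henneman [8]. Groeneboom, Maathuis and Wellner [4, 5] found its characterization, its global and local rates and its pointwise limit law. Malov [14] proved that $\widehat S_n$ converges uniformly at the rate $(\log n/n)^{1/3}$ on a fixed interval ending before the end $\tau$ of the support, under two-sided bounds on the densities.

For ordinary right-censored data with continuous distributions, no such restriction of the interval is needed for consistency. The Kaplan–Meier estimator is uniformly consistent on the whole support (Wang [18], Stute and Wang [16]), and its rate there was found by Chen and Lo [1]. In particular, its final plateau estimates the cure fraction when the follow-up is sufficient (Maller and Zhou [12]).

In this work we develop the whole-support theory for current status right-censored data, and the answers are different. Far in the tail the data still determine $R$, but they no longer determine how its decrease is shared between failure and censoring. We show that the MLE assigns each jump according to the sign of a centred random walk. For power-type tails it therefore attributes half of the total hazard to failure, even if no failures occur there. This gives a necessary and sufficient condition for uniform consistency when $S$ has a plateau (Theorem 3.1). For power-type tails it gives the exact threshold and the law of the collapse (Theorem 3.2). Theorem 3.3 gives the minimax rate under two-sided power bounds, together with an estimator attaining it.

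The estimators are described in Section 2 and the results are stated in Section 3. Section 4 contains the proofs, except for one technical proof given in the Appendix.

## 2. The maximum likelihood estimate

In this section we recall the characterization of the MLE and define its stopped version. The following condition is assumed throughout. Values at $\tau$ are limits from the left.

**(C1)** $S$, $Q$ and $G$ are continuous, with $S(0)=Q(0)=1$ and $G(0)=0$. For $\tau=\sup\{t:R(t)>0\}\le\infty$ we have $R(\tau)=0$ and $S(\tau)<1$. The functions $Q$ and $G$ are strictly monotone on $[0,\tau)$.

Then $\pi_k=F_k(\tau)>0$ and $\pi_1+\pi_2=1$. We write $\bar G=1-G$.

We rank the inspections *from the latest to the earliest*: $T_{[1]}>\dots>T_{[n]}>T_{[n+1]}=0$. Let $\delta^k_m$ be the value of $\Delta^k$ at rank $m$. As in [14], the MLE $(\widehat F_{n1},\widehat F_{n2})$ maximizes
$$\sum_{m=1}^n\bigl\{\delta^1_m\log F_1(T_{[m]})+\delta^2_m\log F_2(T_{[m]})+\delta^3_m\log(1-F_1-F_2)(T_{[m]})\bigr\}$$
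over pairs of sub-distribution step functions with sum at most one, the $k$th of which jumps only at inspections with $\Delta^k=1$. The maximizer is unique by strict concavity. It is also a maximizer without the restriction on the jumps, because moving mass of cause $k$ forward to the next such inspection, or beyond $T_{[1]}$ if there is none, cannot decrease the likelihood.

Put
$$\widehat R_n=1-\widehat F_{n1}-\widehat F_{n2},\qquad f_k(m)=\widehat F_{nk}(T_{[m]}),\qquad r(m)=\widehat R_n(T_{[m]}).$$
Thus $f_k$ is nonincreasing in $m$, $r$ is nondecreasing, and $f_k(n+1)=0$. A rank $j$ is called a *$k$-jump* if $f_k(j)>f_k(j+1)$. No rank is a jump of both kinds. With $0/0=0$, define for $0\le j\le n$
$$A_k(j)=\sum_{m\le j}\Bigl(\frac{\delta^k_m}{f_k(m)}-1\Bigr),\qquad D(j)=\sum_{j<m\le n}\Bigl(1-\frac{\delta^3_m}{r(m)}\Bigr).$$
In this notation the characterization [4, Proposition 2.6] states that for $k=1,2$ and $0\le j\le n$
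$$A_k(j)\le D(j),\quad\text{with equality if $j$ is a $k$-jump, or if $j=0$ and $r(1)>0$.}\tag{2.1}$$

The MLE of $S$ is
$$\widehat S_n(t)=\prod_{s\le t}\Bigl(1-\frac{d\widehat F_{n1}(s)}{\widehat R_n(s-)}\Bigr)=\prod_{\text{1-jumps }j:\ T_{[j]}\le t}\frac{r(j)}{r(j+1)}.\tag{2.2}$$
The same product over the jumps of both kinds equals $\widehat R_n(t)$.

Let $\nu+1$ be the least rank $m$ with $\delta^3_m=1$, with $\nu=n$ if there is none. Then $T^*=T_{[\nu+1]}$ is the last time at which a subject is seen to be at risk.

To define the stopped MLE, split the ordered sample into its earliest half, the next quarter, the next eighth, and so on. Stop at the first block in which the proportion of failures does not increase. Formally, let $n_i=\lfloor n/2^i\rfloor$. For $i\ge1$ with $n_i\ge1$, let $\bar\delta_i$ be the mean of $\delta^1_m$ over $n_i<m\le n_{i-1}$. Let $\iota$ be the least $i\ge2$ with $\bar\delta_i\le\bar\delta_{i-1}$, or the last index if there is none. Set
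$$\widetilde S_n(t)=\widehat S_n(t\wedge T_{[n_\iota]}).\tag{2.3}$$

## 3. The uniform convergence on the whole support

We write $\|\cdot\|_A$ for the supremum norm over $A$. We call $\widehat S_n$ *uniformly consistent* if $\|\widehat S_n-S\|_{[0,\tau)}\to0$ in probability.

By [4, Corollary 3.2], $\int|\widehat F_{nk}-F_k|\,dG\to0$ almost surely. Under (C1), monotonicity turns this into uniform convergence on $[0,t]$ for every $t<\tau$. Since $\pi_1+\pi_2=1$, the convergence is then uniform on the whole line. So the effect described below is not a boundary inconsistency of the monotone estimators themselves. Such inconsistency is known for the Grenander estimator [19] and for the cure fraction in ordinary current status data [15].

Define
$$H(x)=\mathbb P\bigl(-\log R(T)\ge x\bigr),\qquad x\ge0 .$$
This function is continuous and positive. It is *slowly varying* if $H(cx)/H(x)\to1$ as $x\to\infty$ for every $c>0$.

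**Theorem 3.1.** *Assume* (C1).

(i) *If $S(\tau)=0$, then $\widehat S_n$ is uniformly consistent.*

(ii) *If $H$ is not slowly varying, then $\limsup_n\mathbb P(\widehat S_n(T_{[1]})=0)>0$, and $\widehat S_n$ is not uniformly consistent unless $S(\tau)=0$. If $H(3x/2)/H(x)\to0$, then*
$$\mathbb P\bigl(\widehat S_n(T_{[1]})=0\bigr)\to\tfrac12 .$$

(iii) *If $S$ is constant on $[\sigma,\tau)$ for some $\sigma<\tau$, then $\widehat S_n$ is uniformly consistent if and only if $H$ is slowly varying.*

**Remark 3.1.** The function $H$ is slowly varying if $G(\tau)<1$. It is not slowly varying if $\mathbb E|\log R(T)|^p<\infty$ for some $p>0$. For example, take a cure model with $0<S(\infty)<1$ and Weibull censoring and inspection times. Then the MLE of the cure fraction equals zero with probability tending to $1/2$.

The next results concern power-type tails. Let $\alpha,\beta>0$ and $\varepsilon\in(0,1)$.

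**(C2)** $G(\tau)=1$ and $Q(\tau)=0$. On $[0,\tau)$ the functions $S$ and $Q$ are absolutely continuous with respect to $G$, and
$$\varepsilon\,\bar G^{\alpha-1}\le-\frac{dQ}{dG}\le\varepsilon^{-1}\bar G^{\alpha-1},\qquad -\frac{dS}{dG}\le\varepsilon^{-1}\bar G^{\beta-1}.$$

**(C3)** In addition, $-dS/dG\ge\varepsilon\,\bar G^{\beta-1}$ on $[0,\tau)$.

For $\alpha=\beta=1$ these are the density bounds of [14, Corollary 3.2], imposed on the whole support. Exponential times, with or without a cure fraction, are also covered. There $\alpha$ and $\beta$ are the censoring and failure rates divided by the inspection rate.

**Theorem 3.2.** *Assume* (C1), (C2) *and $S(\tau)>0$. Let $t_n<\tau$ be nonrandom.*

(i) *$\|\widehat S_n-S\|_{[0,t_n]}\to0$ in probability if and only if $n\bar G(t_n)Q(t_n)^2\to\infty$.*

(ii) *Suppose that $n\bar G(t_n)Q(t_n)^2\to0$ and $n\bar G(t_n)Q(t_n)\to\infty$. Put $L_n=\log\bigl(n^{-1/(2\alpha+1)}/\bar G(t_n)\bigr)$. Then $L_n\to\infty$ and*
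$$\log\widehat S_n(t_n)=-\tfrac{\alpha}{2}L_n+O_P\bigl(L_n^{1/2}\bigr).$$
*The same holds with $T^*$ in place of $t_n$ and $L_n=\dfrac{\alpha\log n}{(\alpha+1)(2\alpha+1)}$.*

(iii) *If moreover $d\log Q/d\log\bar G\to\alpha$ at $\tau$, then in both cases of* (ii)
$$L_n^{-1/2}\bigl(\log\widehat S_n(t_n)+\tfrac\alpha2L_n\bigr)\Rightarrow N(0,\alpha^2\log2).$$

In particular $\|\widehat S_n-S\|_{[0,T^*]}\to S(\tau)$ in probability. So reporting the estimate only while subjects are seen to be at risk does not remove the inconsistency.

Let $\mathcal P=\mathcal P(\alpha,\beta,\varepsilon)$ be the class of triples $(S,Q,G)$ satisfying (C1)–(C3). Put
$$a_n=\begin{cases}n^{-\beta/(2\alpha+2\beta+1)},&\beta<2\alpha+1,\\ (\log n/n)^{1/3},&\beta>2\alpha+1.\end{cases}$$

**Theorem 3.3.** *Let $\beta\ne2\alpha+1$.*

(i) *The stopped MLE* (2.3) *satisfies*
$$\lim_{B\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P}\ \mathbb P\bigl(\|\widetilde S_n-S\|_{[0,\tau)}>Ba_n\bigr)=0 .$$
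*On the subclass with $S(\tau)=0$ the same holds for $\widehat S_n$.*

(ii) *Let $s\in[0,1)$, and let $\varepsilon$ be small enough, depending on $\alpha,\beta,s$. Then there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{S_n}\ \sup_{\mathcal P}\ \mathbb P\bigl(\|S_n-S\|_{[0,\tau)}\ge ca_n\bigr)>0,$$
*where the infimum is over all estimators. This remains true on the subclass with a given $G$ and with $S(\tau)=s$.*

Taking $\alpha=\beta=1$ gives the following.

**Corollary 3.1.** *Assume* (C1)–(C3) *with $\alpha=\beta=1$ and $S(\tau)>0$. Then $\|\widehat S_n-S\|_{[0,t_n]}\to0$ in probability if and only if $n^{1/3}\bar G(t_n)\to\infty$. Moreover,*
$$\widehat S_n(T^*)=n^{-1/12+o_P(1)},\qquad\|\widetilde S_n-S\|_{[0,\tau)}=O_P(n^{-1/5}),$$
*and for small $\varepsilon$ the rate $n^{-1/5}$ is minimax over $\mathcal P$.*

**Remark 3.2.** The rule (2.3) does not use $\alpha$, $\beta$ or $\varepsilon$. The idea of evaluating a monotone estimator slightly inside the boundary is due, for the Grenander estimator, to Kulikov and Lopuhaä [10]. We do not determine the minimax rate when $\beta=2\alpha+1$ or $G(\tau)<1$.

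## 4. Proofs

We begin with deterministic consequences of (2.1). For $k\in\{1,2\}$ let $k'=3-k$. Put $N_k(j)=\sum_{m\le j}\delta^k_m$ and $N_k(a,b]=N_k(b)-N_k(a)$, also for $k=3$. Let $g_k\ge0$ be the difference between the least concave majorant of $N_k$ on $\{0,\dots,n\}$ and $N_k$ itself. Note that $g_k(0)=0$.

Part (a) of the next lemma rests on finite-sample analogues of two inequalities proved for the limit process in [5, Proposition 2.5 and Corollary 2.6]. Part (b) replaces the max–min formula of isotonic regression.

**Lemma 4.1.** *Let $0\le a<m\le b\le n$ and $k\in\{1,2\}$.*

(a) *$D\ge0$, so that $A_k\ge0$ at every $k$-jump. For all $j$ we have $f_k(m)A_k(j)\le g_{k'}(j)$. If $j\ge1$ and $A_k(j)\ge0$, then $f_k(j)\le N_k(j)/j$.*

(b) $\displaystyle\min_{i<m}\frac{N_k(i,b]-g_{k'}(b)}{b-i}\le f_k(m)\le\max_{j\ge m}\frac{N_k(a,j]+g_{k'}(a)}{j-a}.$

(c) *If $r(m)<1$ and the least jump $j\ge m$ is an $l$-jump, then $r(m)N_l(a,j]\ge f_l(m)N_3(a,j]$. Also, there are always $l\in\{1,2\}$ and $i<m$ with $r(m)N_l(i,b]\le f_l(m)N_3(i,b]$.*

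(d) *Let $\nu\ge1$. If there is a $k$-jump $j\le\nu$, then $A_k(\nu)\ge0$. If $m\ge\nu$ and*
$$N_k(\nu)/\nu>f_k(m)+r(m),\tag{4.1}$$
*then $\widehat S_n(T_{[1]})=0$ when $k=1$, and $\widehat S_n(T_{[1]})>0$ when $k=2$.*

*Proof.* (a) Let $J(j)=\sum_{k=1}^2f_k(j+1)A_k(j)+r(j+1)D(j)$. Then $J(n)=0$. For $j\ge1$, the equality case of (2.1) gives $J(j)=\sum_kf_k(j)A_k(j)+r(j)D(j)$. Therefore
$$J(j)-J(j-1)=\sum_{k=1}^2\bigl(\delta^k_j-f_k(j)\bigr)+\delta^3_j-r(j)=0 .$$
So $J\equiv0$, and (2.1) gives $D\ge J=0$.

We claim that $f_k(j+1)A_k(j)\ge-g_k(j)$. We may assume that $c=f_k(j+1)>0$. Let $(i_1,i_2]$ be the set of ranks on which $f_k=c$. Then $A_k\ge0$ at $i_1$ and at $i_2$. The function $N_k-cA_k$ is affine on $[i_1,i_2]$ and is at most $N_k$ at both ends. Hence it lies below the concave majorant at $j$, which proves the claim.

Using (2.1), $J(j)=0$ and the claim for $k'$, we get
$$\bigl(f_k(j+1)+r(j+1)\bigr)A_k(j)\le-f_{k'}(j+1)A_{k'}(j)\le g_{k'}(j).$$
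The second assertion follows, because $f_k(m)\le1-f_{k'}(j+1)=f_k(j+1)+r(j+1)$ for every $m$. The third follows from $f_k(j)A_k(j)\le N_k(j)-jf_k(j)$.

(b) Let $c=f_k(m)$, and let $(i,j]$ be the set of ranks in $\{1,\dots,n\}$ on which $f_k=c$. Since $f_k\le c$ on $(i,b]$ and $A_k(i)\ge0$,
$$N_k(i,b]-c(b-i)\le c\bigl(A_k(b)-A_k(i)\bigr)\le g_{k'}(b).\tag{4.2}$$
For the upper bound we may assume that $c>0$. Then $A_k(j)\ge0$ and $f_k\ge c$ on $(a,j]$. Hence $N_k(a,j]-c(j-a)\ge c(A_k(j)-A_k(a))\ge-g_{k'}(a)$.

(c) The increment of $A_l-D$ at rank $s$ is $\delta^l_s/f_l(s)-\delta^3_s/r(s)$. By (2.1), the sum of these increments over $(a,j]$ is nonnegative. On that range $f_l\ge f_l(m)$ and $r\le r(m)$, which gives the first inequality.

The second inequality is trivial if $r(m)=0$. Otherwise let $i$ be the largest jump below $m$, or $i=0$ if there is none. Then $A_l(i)=D(i)$ for some $l$, so the sum over $(i,b]$ is nonpositive. On that range $f_l\le f_l(m)$ and $r\ge r(m)$.

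(d) Both functions $A_l-D$ are nondecreasing on $[0,\nu]$. So a $k$-jump $j\le\nu$ forces $A_k(\nu)=D(\nu)\ge0$. By (a) it then forces $f_k(\nu)\le N_k(\nu)/\nu$.

One of the two functions increases strictly at rank 1, so $r(1)=0$ by (2.1). On the other hand $r(\nu+1)>0$. Inequality (4.1) says that $N_{k'}(\nu)/\nu<f_{k'}(m)\le f_{k'}(\nu)$. Hence all jumps in $[1,\nu]$ are $k$-jumps, and (2.2) completes the proof. ∎

Let $\mathbb P_T$ and $\mathbb E_T$ denote conditioning on the inspection times. Put $p_k(m)=F_k(T_{[m]})$ and $\rho(m)=R(T_{[m]})$, with $p_k(m)=0$ for $m>n$. Then $\pi_k-\rho(m)\le p_k(m)\le\pi_k$ for $m\le n$. For $0<\eta\le1$ let
$$W_k(j)=\sum_{m\le j}\bigl(\delta^k_m-p_k(m)\bigr),\qquad\zeta_k(j)=\max_{0\le i\le n}\bigl\{|W_k(i)-W_k(j)|-\eta|i-j|\bigr\}.$$

**Lemma 4.2.** (a) *$\mathbb P_T(\zeta_k(j)>x)\le4e^{-8\eta x}$, and $\mathbb E_T\max_{j\le M}\zeta_k(j)\le C\eta^{-1}\log(2+M\eta^2)$ with an absolute constant $C$.*

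(b) *For $1\le j\le n$ we have $g_k(j)\le\zeta_k(j)+2\eta j$. If $|p_k(i)-p_k(j)|\ge\eta$ for all $1\le i\le n$ with $|i-j|\ge\ell$, then $g_k(j)\le\zeta_k(j)+\eta\ell$.*

(c) *For $1\le\ell<m\le n+1$,*
$$p_k(m+\ell)-\eta-\frac{(\zeta_k+g_{k'})(m+\ell)}{\ell}\le f_k(m)\le p_k(m-\ell)+\eta+\frac{(\zeta_k+g_{k'})(m-\ell)}{\ell},$$
*where the left side is read as $0$ if $m+\ell>n$. In particular, if $m$ and $\ell$ are nonrandom and $m/\ell$ is bounded, then*
$$p_k(m+\ell)-O_P(m^{-1/2})\le f_k(m)\le p_k(m-\ell)+O_P(m^{-1/2}).\tag{4.3}$$

(d) *Condition on the inspection times and on the observations of ranks $1,\dots,m$. If $N_1(m)\le\pi_1m$, then $f_1(m)\le\pi_1+m^{-1/2}$ with probability at least $1/2$.*

*Proof.* (a) Let $W(i)$ be the partial sums of independent centred Bernoulli variables. By Hoeffding's lemma, $\exp\{8\eta(W(i)-\eta i)\}$ is a supermartingale. So $W(i)-\eta i$ ever exceeds $x$ with probability at most $e^{-8\eta x}$. Apply this to both signs and both directions from $j$. For the maximum, use a grid of mesh $\lceil\eta^{-2}\rceil$ and the inequality $\zeta_k(i)\le2\zeta_k(j)+2\eta|i-j|$.

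(b) For every $c$ we have $g_k(j)\le\max_i\{N_k(i)-N_k(j)-c(i-j)\}$. Recall that $p_k$ is nonincreasing. With $c=p_k(j)+\eta$, the expression in braces is at most $W_k(i)-W_k(j)-\eta(i-j)$, which gives the first bound. With $c=p_k(j)$ and the stated hypothesis, it is at most $W_k(i)-W_k(j)-\eta(|i-j|-\ell)$.

(c) Apply Lemma 4.1(b) with $a=m-\ell$ and $b=m+\ell$; the case $m=n+1$ is trivial. For (4.3), take $\eta=m^{-1/2}$ and use the first bound in (b).

(d) By the proof of (a), with probability at least $1-e^{-8}$ we have $W_1(j)-W_1(m)\le m^{1/2}+m^{-1/2}(j-m)$ for all $j\ge m$. Then $N_1(j)/j\le\pi_1+m^{-1/2}$ for all $j\ge m$. Apply Lemma 4.1(b) with $a=0$. ∎

Put $h=\widehat F_{n1}-F_1$. Let $e(t)$ be the larger of $|\widehat R_n(t)/R(t)-1|$ and $|\widehat R_n(t-)/R(t)-1|$.

**Lemma 4.3.** *If $t<\tau$ and $\widehat R_n\ge R/2$ on $[0,t]$, then*
$$\Bigl|\log\frac{\widehat S_n(t)}{S(t)}\Bigr|\le\frac{|h(t)|}{R(t)}+\int_0^t|h|\,d\frac1R+\int_0^t\frac{1\wedge2e}{R}\,d\widehat F_{n1}.$$

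*Proof.* By (2.2), $-\log\widehat S_n(t)$ lies between $\int_0^td\widehat F_{n1}(s)/\widehat R_n(s-)$ and $\int_0^td\widehat F_{n1}(s)/\widehat R_n(s)$. Each of these differs from $\int_0^td\widehat F_{n1}/R$ by at most the last term. Also $-\log S(t)=\int_0^tdF_1/R$. It remains to integrate $\int_0^tdh/R$ by parts. ∎

We continue with the proof of Theorem 3.1.

*Proof of Theorem 3.1.* (i) Lemma 4.3 and the consistency of $\widehat F_{nk}$ show that $\|\widehat S_n-S\|_{[0,t]}\to0$ in probability for every $t<\tau$. If $S(\tau)=0$, monotonicity extends this to $[0,\tau)$.

(ii) Here $H(\infty)=0$, so $T_{[1]}<\tau$ almost surely. Since $H$ is monotone and not slowly varying, there are $\gamma\in(0,1)$ and a sequence $y\to\infty$ with $H(2y/3)\ge(1+6\gamma)H(y)$. Along this sequence put
$$M=e^y,\qquad n=\lceil M/H(y)\rceil,\qquad m=\lfloor(1+3\gamma)M\rfloor,\qquad b=\lfloor(1+5\gamma)M\rfloor .$$
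The number of ranks with $\rho\le e^{-x}$ is binomial with mean $nH(x)$. So with probability tending to one
$$\rho(\lceil M/2\rceil)\le M^{-1}<\rho(\lceil(1+\gamma)M\rceil),\qquad\rho(b)\le M^{-2/3}.$$
Fix such inspection times. The event $M/2\le\nu\le(1+2\gamma)M$ has probability at least $e^{-1/2}(1-e^{-\gamma})+o(1)$.

Given such a value of $\nu$, the variables $\delta^1_j$ with $j\le m$ and $j\ne\nu+1$ are independent, with means $\pi_1+O(M^{-2/3})$. Both $\nu$ and $m-\nu$ are of exact order $M$. By the central limit theorem, the event
$$N_1(\nu)/\nu>\pi_1+2M^{-1/2},\qquad N_1(m)\le\pi_1m$$
has probability bounded away from zero. By Lemma 4.2(d), this remains true if we also require $f_1(m)\le\pi_1+M^{-1/2}$. Finally, Lemma 4.1(c) gives
$$r(m)\le N_3(b)\big/\min_{l=1,2}N_l(m,b]=O_P(M^{-2/3}).\tag{4.4}$$
Thus (4.1) holds for $k=1$ with probability bounded away from zero along the sequence. This proves the first assertion.

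Now let $H(3x/2)/H(x)\to0$. For each $n$ define $y$ and $M$ by $nH(y)=e^y=M$. Put $m=\lfloor nH(2y/3)/3\rfloor$ and $b=2m$. Then $M\to\infty$ and $m/M\to\infty$. With probability tending to one, $\rho(\lceil M/2\rceil)\le M^{-1}<\rho(\lceil2M\rceil)$ and $\rho(b)\le M^{-2/3}$. Hence $\nu/M$ and $M/\nu$ are $O_P(1)$, and (4.4) holds. Together with (4.3) this gives
$$f_k(m)+r(m)\le\pi_k+o_P(\nu^{-1/2}),\qquad k=1,2 .$$
Conditioning on $\nu$ as before, we see that
$$\nu^{1/2}\bigl(N_1(\nu)/\nu-\pi_1\bigr)=-\nu^{1/2}\bigl(N_2(\nu)/\nu-\pi_2\bigr)\Rightarrow N(0,\pi_1\pi_2).$$
So for each $k$, inequality (4.1) has probability at least $1/2-o(1)$. Lemma 4.1(d) gives the limit $1/2$.

(iii) Here $S(\tau)>0$, so necessity follows from (ii). Let $H$ be slowly varying, and put $M=nH(\log n)=n^{1-o(1)}$. We omit integer parts in ranks. For every $c>0$, the number of ranks with $\rho\le n^{-c}$ is $M(1+o_P(1))$. Taking $c=2$ and $c=1/4$ shows that $\nu/M\to1$ in probability.

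Fix $\sigma'\in(\sigma,\tau)$. Since $\bar G(\sigma')>H(\infty)$, there is $\gamma_0\in(0,1)$ such that $T_{[(1+2\gamma_0)M]}>\sigma'$ with probability tending to one. On the ranks up to $(1+2\gamma_0)M$ we then have $p_1=\pi_1$ and $p_2=\pi_2-\rho$.

For fixed $1<y<y'\le1+2\gamma_0$, with probability tending to one,
$$\rho(y'M)-\rho(yM)\ge n^{-1/4}.\tag{4.5}$$
Indeed, if $H(\infty)>0$, the two terms converge to distinct constants. If $H(\infty)=0$, define $x$ by $nH(x)=(y+y')M/2$. Then $x\to\infty$, $x\le(\log n)/8$ for large $n$, and $H(x+1)\sim H(x)$. Hence $\rho(y'M)\ge e^{-x}$ and $\rho(yM)\le e^{-x-1}$ with probability tending to one, which gives (4.5).

By (4.5), the second bound of Lemma 4.2(b) applies to $k=2$ with $\ell=cM$ and $\eta=\ell^{-1/2}$, for arbitrarily small $c>0$. Therefore $g_2(yM)=o_P(M^{1/2})$ for each $y\in(1,1+\gamma_0]$.

Let $0<\gamma<\gamma_0$ and $m=(1+\gamma)M$. Let $E_\gamma$ be the event that there is a 1-jump in $[1,m]$. On $E_\gamma\cap\{|\nu/M-1|\le\gamma\}$, Lemma 4.1(a) and (d) give a rank $j$ with $|j/M-1|\le\gamma$ and $A_1(j)\ge0$. For $b>j$ we have, as in (4.2),
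$$N_1(j,b]\le f_1(j)(b-j)+g_2(b).$$
Also $f_1(j)\le N_1(j)/j$. Thus $W_1(b)/b\le W_1(j)/j+g_2(b)/b$ for $j<b\le(1+\gamma_0)M$.

Apply Donsker's theorem with finitely many values $b=yM$, and then let these values become dense. With $\mathbb B$ a standard Brownian motion, we obtain
$$\limsup_n\mathbb P(E_\gamma)\le\mathbb P\Bigl(\max_{1\le y\le1+\gamma_0}\frac{\mathbb B(y)}y\le\max_{|x-1|\le\gamma}\frac{\mathbb B(x)}x\Bigr).$$
The right side tends to zero as $\gamma\to0$, because the first maximum almost surely exceeds $\mathbb B(1)$.

Outside $E_\gamma$, formula (2.2) gives
$$0\le\log\frac{\widehat S_n(\sigma')}{\widehat S_n(\infty)}\le\frac{f_1(m)-\widehat F_{n1}(\sigma')}{r(m)} .$$
By (4.3), $f_1(m)\le\pi_1+O_P(M^{-1/2})$ and $r(m)\ge\rho((1+\gamma/2)M)-O_P(M^{-1/2})$. The last expression exceeds $n^{-1/4}/2$ with probability tending to one. Applying (4.3) to ranks between $n\bar G(\sigma')$ and $n\bar G(\sigma)$ gives $\widehat F_{n1}(\sigma')\ge\pi_1-O_P(n^{-1/2})$. So the ratio is $o_P(1)$. Since $\widehat S_n$ is consistent on $[0,\sigma']$, the theorem is proved. ∎

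From now on we assume (C2), together with either $S(\tau)>0$ or (C3). Under (C3), the constants in $\lesssim$ and $\asymp$ in the next two lemmas depend only on $\alpha,\beta,\varepsilon$.

Put $\kappa=\alpha+\beta$, and use the variable $u=\bar G(t)$. Write $R(t)=q(u)$ and $\lambda(u)=uq'(u)/q(u)$. We have $Q\asymp u^\alpha$ and $S\gtrsim u^\beta$. Therefore $\pi_k\asymp1$ and
$$u^\kappa\lesssim q(u)\lesssim u^\alpha,\qquad\lambda(u)\asymp1,\qquad\Bigl|\frac{dF_1}{du}\Bigr|\lesssim u^{\kappa-1},\qquad\Bigl|\frac{dF_2}{du}\Bigr|\asymp\frac{q(u)}u.\tag{4.6}$$
Under (C3), also $|dF_1/du|\asymp u^{\kappa-1}$.

The variables $V_m=\bar G(T_{[m]})$ are uniform order statistics. Set $V_0=0$. By Bernstein's inequality the event
$$\Omega_n=\bigl\{|n(V_b-V_a)-(b-a)|\le(b-a)^{2/3}\ \text{ for all }0\le a<b\le n+1\text{ with }b-a\ge\log^4n\bigr\}$$
has probability tending to one. We work on $\Omega_n$ with $n$ large.

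For $0<v\le1$ let $I_v=\{t:v/2\le\bar G(t)\le v\}$. Put
$$h_v=\|h\|_{I_v},\qquad e_v=\|e\|_{I_v},\qquad z_v=nv^{2\kappa+1},\qquad\psi(z)=\Bigl(\frac{\log(2+z)}z\Bigr)^{1/3}+z^{-1/2}.$$

**Lemma 4.4.** *Let $nvq(v)\ge1$. Then $\mathbb E_Th_v\lesssim v^\kappa+(nv)^{-1/2}$. Under* (C3), *$\mathbb E_Th_v\lesssim v^\kappa\psi(z_v)$ and $\mathbb E_Te_v\lesssim\psi(z_v)$.*

*Proof.* Put $M=nv$. By (4.6), $M$ is at least a fixed positive power of $n$. For $t\in I_v$, each of $\widehat F_{nk}(t)$ and $\widehat F_{nk}(t-)$ equals $f_k(m)$ for a rank $m\in[M/3,2M]$ with $T_{[m]}\le t\le T_{[m-1]}$.

Let $\log^4n\le\ell\le M/12$. Within $[M/6,4M]\cap[1,n+1]$, the change of $p_1$ over $\ell$ consecutive ranks is $\lesssim v^\kappa\ell/M$, and that of $p_2$ is $\asymp q(v)\ell/M$. Under (C3) both changes are at least $c_1v^\kappa\ell/M$ for a constant $c_1\in(0,1)$. By Lemma 4.2(c),
$$h_v\lesssim v^\kappa\frac\ell M+\Xi,\qquad e_v\lesssim\frac\ell M+\frac\Xi{q(v)},\qquad\text{where }\ \Xi=\eta+\frac1\ell\max_{k,j}\bigl(\zeta_k(j)+g_{k'}(j)\bigr)\tag{4.7}$$
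and $j$ runs over $[M/4,3M]\cap[1,n]$.

First take $\ell=\lfloor M/12\rfloor$ and $\eta=M^{-1/2}$. Lemma 4.2(a) and the first bound of Lemma 4.2(b) give $\mathbb E_T\Xi\lesssim M^{-1/2}=v^\kappa z_v^{-1/2}$. This proves the first assertion. It also proves the other two when $\theta=(\log(2+z_v)/z_v)^{1/3}$ exceeds $1/13$.

If (C3) holds and $\theta\le1/13$, take $\ell=\lceil\theta M\rceil\gtrsim M^{2/3}$ and $\eta=c_1\theta v^\kappa$. Then $\eta^2\ell\asymp\log(2+z_v)$ and $M\eta^2\le z_v$. The second bound of Lemma 4.2(b) applies to both causes. With Lemma 4.2(a) it gives $\mathbb E_T\Xi\lesssim\eta$. Now (4.7) completes the proof. ∎

The relative error of $\widehat R_n$ stays small much further into the tail. The following lemma is proved in the Appendix.

**Lemma 4.5.** *There are constants $C$ and $v_0>0$ with the following property. For every $\epsilon>0$ there is $y_1$ such that, with conditional probability at least $1-\epsilon$,*
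$$e(t)\le C\bigl\{(n\bar G(t)R(t))^{-1/4}+R(t)\bigr\}\quad\text{for all $t$ with $\bar G(t)\le v_0$ and $n\bar G(t)R(t)\ge y_1$.}$$

Sums over $v$ below run over the dyadic values $1,\frac12,\frac14,\dots$. The increase of $\widehat F_{n1}$ over $I_v$ is $\lesssim v^\kappa+h_v$. So Lemma 4.3 shows that, if $\widehat R_n\ge R/2$ on $[0,t]$,
$$\Bigl|\log\frac{\widehat S_n(t)}{S(t)}\Bigr|\lesssim\sum_{v\ge\bar G(t)}\frac{Z_v}{q(v)},\qquad Z_v=h_v+v^\kappa(1\wedge e_v).\tag{4.8}$$

*Proof of Theorem 3.2.* Here $q(u)\asymp u^\alpha$. Put
$$M_0=n^{\alpha/(\alpha+1)},\qquad M_1=n^{2\alpha/(2\alpha+1)},$$
and define $t(x)$ by $n\bar G(t(x))=x$. At the point $t(x)$,
$$n\bar GR\asymp(x/M_0)^{\alpha+1},\qquad n\bar GR^2\asymp(x/M_1)^{2\alpha+1}.\tag{4.9}$$

*Step 1: sufficiency in* (i). By Lemma 4.5 and consistency on fixed intervals, $\widehat R_n\ge R/2$ on $[0,t(M_1)]$ with probability tending to one. For $v\ge M_1/n$, Lemma 4.4 gives
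$$\mathbb E_TZ_v/q(v)\lesssim v^\beta+(M_1/nv)^{\alpha+1/2}.$$
Also $Z_v\to0$ in probability for each fixed $v$. So the sum in (4.8) at $t=t_n$ is $o_P(1)$ if $n\bar G(t_n)/M_1\to\infty$. This proves sufficiency. The same bound gives
$$\log\widehat S_n(t(M_1))=O_P(1).\tag{4.10}$$

*Step 2: necessity in* (i). Suppose that $n\bar G(t_n)\le cM_1$ along a subsequence, and put $M=\lceil2cM_1\rceil$. Then $T_{[M]}\le t_n$ on $\Omega_n$. By Lemma 4.5 there is a constant $B$ such that $r(3M)\le BM^{-1/2}$ with probability tending to one.

For $j\le3M$ we have $\mathbb E_TN_1(j)=\pi_1j+O(M^{1/2})$. By Donsker's theorem and Lemma 4.2(d), the following event has probability bounded away from zero:
$$\min_{M\le j\le2M}\frac{N_1(j)}j>\pi_1+\frac{B+1}{M^{1/2}},\qquad N_1(3M)\le3M\pi_1,\qquad f_1(3M)\le\pi_1+M^{-1/2}.$$
When both events occur, for $M\le j\le2M$,
$$f_2(j)\ge f_2(3M)\ge\pi_2-(B+1)M^{-1/2}>N_2(j)/j .$$
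By Lemma 4.1(a) there is then no 2-jump in $[M,2M]$. Hence $\widehat S_n(T_{[M]})/\widehat S_n(T_{[2M]})=r(M)/r(2M)$. By Lemma 4.5 and $\lambda\asymp1$, this ratio is at most $c'+o_P(1)$ for a constant $c'<1$. But $S(T_{[M]})$ and $S(T_{[2M]})$ both tend to $S(\tau)>0$. So $\widehat S_n$ is not uniformly consistent on $[0,t_n]$.

*Step 3: the cause of a jump.* Let $m=\lceil2M_1\rceil$. By Lemma 4.5, $r(m)=O_P(M_1^{-1/2})$. By (4.3), $f_k(m)\le\pi_k+O_P(M_1^{-1/2})$. For $j\le m$ we have $1-r(m)-f_{k'}(m)\le f_k(j)\le f_k(m)+r(m)$. Therefore
$$\max_{j\le m}|f_k(j)-\pi_k|=O_P(M_1^{-1/2}).\tag{4.11}$$

Let $Y_{[j]}$ be the eventual cause of the subject of rank $j$. These variables are i.i.d. and independent of the inspection times. Put $\xi(j)=\sum_{i\le j}(1_{\{Y_{[i]}=1\}}-\pi_1)$. Both $N_1(j)-\pi_1j$ and $\pi_2j-N_2(j)$ differ from $\xi(j)$ by at most $N_3(j)$.

The variables $\delta^3_j$, $j\le m$, are stochastically dominated by i.i.d. Bernoulli variables with mean $\rho(m)$. The maximal inequality for sample means therefore gives $\max_{j\le m}N_3(j)/j=O_P(M_1^{-1/2})$. Hence, uniformly in $j\le m$,
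$$\pi_1\pi_2\bigl(A_1(j)-A_2(j)\bigr)=\xi(j)+jM_1^{-1/2}O_P(1).$$

By the strong approximation theorem [9], on an enlarged probability space there is a standard Brownian motion $\mathbb B$ with $\max_jj^{-1/3}|\xi(j)-(\pi_1\pi_2)^{1/2}\mathbb B(j)|=O_P(1)$. By (2.1), $A_1\ge A_2$ at each 1-jump and $A_1\le A_2$ at each 2-jump. Fix $\epsilon>0$, and put $\chi(x)=B(xM_1^{-1/2}+x^{1/3})$ with $B$ large. Then, with probability at least $1-\epsilon$, for all $j\le2M_1$,
$$\mathbb B(j)\ge-\chi(j)\ \text{ if $j$ is a 1-jump},\qquad\mathbb B(j)\le\chi(j)\ \text{ if $j$ is a 2-jump}.\tag{4.12}$$

*Step 4: reduction to an occupation time.* Put $x_i=M_0i^8$. Consider the cells $[x_i,x_{i+1}]$ with $i\ge i_0$ and $x_i\le M_1$, where $i_0$ is a large constant depending on $\epsilon$. By (4.9), on cell $i$ we have $n\bar GR\gtrsim i^8$ and $R\lesssim(n\bar GR)^{-1}$. So by Lemma 4.5, with probability at least $1-\epsilon$, we have $e(t(x))\lesssim i^{-2}$ on cell $i$ for all these $i$. Work on this event and on (4.12).

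For $x<x'$ in cell $i$,
$$0\le\log\frac{\widehat S_n(t(x'))}{\widehat S_n(t(x))}\le\log\frac{\widehat R_n(t(x'))}{\widehat R_n(t(x))}=\int_x^{x'}\lambda\Bigl(\frac yn\Bigr)\frac{dy}y+O(i^{-2})=O(i^{-1}).\tag{4.13}$$
The first inequality is an equality if the cell contains no 1-jump. The second is an equality if it contains no 2-jump. On $\Omega_n$, the inspections in cell $i$ have ranks in $[x_{i-1},x_{i+2}]\subset[1,2M_1]$.

Call cell $i$ *good* if $|\mathbb B|>\chi(x_{i+2})$ throughout $[x_{i-1},x_{i+2}]$, and *bad* otherwise. By (4.12) and (4.13),
$$\log\frac{\widehat S_n(t(x'))}{\widehat S_n(t(x))}-\int_x^{x'}1_{\{\mathbb B(y)>0\}}\lambda\Bigl(\frac yn\Bigr)\frac{dy}y$$
is $O(i^{-2})$ in a good cell and $O(i^{-1})$ in a bad cell.

The variable $\mathbb B(x_{i-1})$ has density at most $x_{i-1}^{-1/2}$ and is independent of the later increments. Therefore
$$\mathbb P(\text{cell $i$ is bad})\lesssim\frac{(x_{i+2}-x_{i-1})^{1/2}+\chi(x_{i+2})}{x_{i-1}^{1/2}}\lesssim i^{-1/2}+B\Bigl\{\Bigl(\frac{x_i}{M_1}\Bigr)^{1/2}+x_i^{-1/6}\Bigr\}.$$
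Multiplied by $i^{-1}$ and summed over $x_i\le M_1$, this is bounded uniformly in $n$. So the total error over all cells is $O_P(1)$.

In the first case of (ii), $x=n\bar G(t_n)$ lies in $[x_{i_0},M_1]$ for large $n$, and $L_n=\log(M_1/x)\to\infty$. Since $\epsilon$ is arbitrary, (4.10) gives
$$-\log\widehat S_n(t_n)=\int_{M_1e^{-L_n}}^{M_1}1_{\{\mathbb B(y)>0\}}\lambda\Bigl(\frac yn\Bigr)\frac{dy}y+O_P(1).\tag{4.14}$$

*Step 5: the last survivor.* The number of subjects seen at risk after $t(x_{i_0})$ is binomial with mean $\asymp i_0^{8(\alpha+1)}$. So for large $i_0$ we have $T^*>t(x_{i_0})$ with probability at least $1-\epsilon$. Then $\nu<m'=\lceil2x_{i_0}\rceil$.

Apply Lemma 4.1(c) at rank $\nu+1$ with $a=0$. If the least jump $j\ge\nu+1$ exceeds $m'$, then $r(\nu+1)=r(m')$. Otherwise $r(\nu+1)\ge f_l(\nu+1)/m'$, since $N_3(j)\ge1$. By (4.11) and Step 4, in both cases $\widehat R_n(T^*)\gtrsim1/M_0$, while $\widehat R_n(t(x_{i_0}))\lesssim1/M_0$. Here the constants depend on $i_0$.

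By (2.2), $\log\widehat S_n$ therefore changes by a bounded amount between $t(x_{i_0})$ and $T^*$. So (4.14) also holds for $T^*$, with
$$L_n=\log\frac{M_1}{M_0}=\frac{\alpha\log n}{(\alpha+1)(2\alpha+1)} .$$

*Step 6: the occupation time.* Logarithmic occupation times of this kind are classical; see Lévy [11], Erdős and Hunt [3], and Csörgő and Horváth [2]. The mean of the integral in (4.14) is
$$\tfrac12\log\frac{q(M_1/n)}{q(M_1e^{-L_n}/n)}=\tfrac\alpha2L_n+O(1).$$
The process $s\mapsto1_{\{\mathbb B(e^s)>0\}}$ is stationary. Its covariance function $(2\pi)^{-1}\arcsin e^{-|s|/2}$ is positive, and its integral over the line is
$$\frac2\pi\int_0^1\frac{\arcsin x}x\,dx=\log2 .$$
So the variance of the integral in (4.14) is at most $(\sup\lambda)^2L_n\log2$. This proves (ii).

Under the hypothesis of (iii), $\lambda(u)\to\alpha$ as $u\to0$, because $S$ contributes $O(u^\beta)$ to $\lambda$. By the same variance bound, replacing $\lambda$ by $\alpha$ changes the centred integral by $o_P(L_n^{1/2})$. The process above is a bounded function of the stationary Ornstein–Uhlenbeck process $e^{-s/2}\mathbb B(e^s)$, which is strongly mixing at a geometric rate. The central limit theorem for bounded stationary sequences with summable mixing coefficients [7], applied to its integrals over unit intervals, gives (iii). ∎

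*Proof of Theorem 3.3.* (i) All bounds in this part are uniform over $\mathcal P$. Put $v_*=n^{-1/(2\kappa+1)}$, so that $v_*^\beta\lesssim a_n$. Fix $c\in(0,1)$, and define $t_n$ by $\bar G(t_n)=cv_*$.

With probability tending to one, $e\le1/2$ on $[0,t_n]$. On the intervals $I_v$ with $v\ge v_*\log n$ this follows from Lemma 4.4, since the sum of $\psi(z_v)$ over them tends to zero. On the rest of $[0,t_n]$ it follows from Lemma 4.5, since there $R\to0$ and $n\bar GR\gtrsim v_*^{-\kappa}\to\infty$.

By Lemma 4.4, $\mathbb E_TZ_v\lesssim v^\kappa\psi(z_v)$. Since $q(v)\gtrsim v^\kappa$, the sum in (4.8) at $t_n$ is $O_P(1)$. Hence $|\widehat S_n-S|\le O_P(1)\,S\,|\log(\widehat S_n/S)|$ uniformly on $[0,t_n]$. Also $S(t)/q(v)\lesssim v^{-\alpha}$ when $\bar G(t)\le v$. Using (4.8) again,
$$\|\widehat S_n-S\|_{[0,t_n]}=O_P\Bigl(\sum_{v\ge cv_*}v^\beta\psi(z_v)\Bigr)=O_P\Bigl(n^{-1/3}\sum_{v\ge cv_*}v^{(\beta-2\alpha-1)/3}\log^{1/3}(2+z_v)\Bigr).$$
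The last sum is dominated by $v\asymp v_*$ if $\beta<2\alpha+1$, and by $v=1$ if $\beta>2\alpha+1$. In both cases
$$\|\widehat S_n-S\|_{[0,t_n]}=O_P(a_n).\tag{4.15}$$
If $S(\tau)=0$, then $S(t_n)\lesssim v_*^\beta$, and monotonicity extends (4.15) to $[0,\tau)$.

We turn to the stopping rule. Let $v=2^{-i}\ge cv_*$ with $i\ge2$. By (C2) and (C3), on $\Omega_n$ the difference $\bar\delta_i-\bar\delta_{i-1}$ has conditional mean $\asymp v^\kappa$ and conditional variance $\asymp(nv)^{-1}$. Chebyshev's inequality gives $\mathbb P_T(\bar\delta_i\le\bar\delta_{i-1})\lesssim1/z_v$. Hence
$$\mathbb P_T(2^{-\iota}>Bv_*)\lesssim B^{-(2\kappa+1)} .$$
For $cv_*\le v\le v_*$ and large $n$, the Berry–Esseen theorem gives $\mathbb P_T(\bar\delta_i\le\bar\delta_{i-1})\ge c_0$, where $c_0>0$ does not depend on $c$. These events are conditionally independent for even $i$. So $\limsup_n\mathbb P(2^{-\iota}<cv_*)\to0$ as $c\to0$.

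Thus $\bar G(T_{[n_\iota]})/v_*$ and its reciprocal are both $O_P(1)$. By (4.15),
$$\|\widetilde S_n-S\|_{[0,\tau)}\le\|\widehat S_n-S\|_{[0,T_{[n_\iota]}]}+S(T_{[n_\iota]})-S(\tau)=O_P(a_n)+O_P(v_*^\beta)=O_P(a_n).$$

(ii) Fix $G$, and regard all functions as functions of $u=\bar G(t)$. Let $S_0=s+(1-s)u^\beta$, $Q_0=u^\alpha$ and $q=S_0Q_0$. For $v\le1/2$, let $\phi$ be a tent function with slopes $\pm cv^{\beta-1}/S_0(v)$, supported on a subinterval of $[v/2,v]$ of length $w$. Put
$$S_\phi=S_0e^\phi,\qquad Q_\phi=Q_0e^{-\phi}.$$
On the support of $\phi$ we have $|\phi|\lesssim c$, $S_0|\phi'|\lesssim cv^{\beta-1}$ and $Q_0|\phi'|\lesssim cv^{\alpha-1}$. So $(S_\phi,Q_\phi,G)\in\mathcal P$ for small $c$ and $\varepsilon$, and $S_\phi$ equals $s$ at $\tau$. Moreover $\|S_\phi-S_0\|\asymp cv^{\beta-1}w$.

The perturbation leaves $R$ unchanged. It changes $F_1$ by
$$\int_u^1q\,d\phi=-q(u)\phi(u)-\int_u^1\phi\,dq,$$
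and it changes $F_2$ by the opposite amount. This quantity is $O(cv^{\kappa-1}w)$ on the support of $\phi$. It is $O(cv^{\kappa-2}w^2)$ for smaller $u$, and zero for larger $u$.

The unperturbed $F_1$ and $F_2$ are bounded away from zero for $u\le1/2$. Bounding the Kullback–Leibler divergence of one observation by the $\chi^2$ divergence, we find that the divergence between the laws of the samples is $\lesssim c^2nv^{2\kappa-2}w^3$.

If $\beta<2\alpha+1$, take $v=v_*$ and $w=v/2$. The divergence is bounded and the separation is of order $a_n$. The two-point bound [17, Theorem 2.2] gives the assertion.

If $\beta>2\alpha+1$, take $v=1/2$, $w=a_n$, and $\lfloor1/(4w)\rfloor$ tents with non-overlapping supports. They are separated pairwise by order $a_n$. For small $c$, each divergence is less than one tenth of the logarithm of their number. Now [17, Theorem 2.5] gives the assertion. ∎

## Appendix A. A technical proof

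*Proof of Lemma 4.5.* Let $\bar B_j$ be the means of i.i.d. Bernoulli variables with parameter $p$. They form a reversed martingale. So Doob's inequality and the Chernoff bound give, for $0<\theta<1$,
$$\mathbb P\Bigl(\sup_{j\ge\ell}|\bar B_j-p|>\theta p\Bigr)\le2e^{-\theta^2\ell p/3}.\tag{A.1}$$

Let $v_0\le1/4$ be a small dyadic number, and let $v\le v_0$. Put
$$M=nv,\qquad y=Mq(v),\qquad\theta=y^{-1/4},\qquad\ell=\lceil\theta M\rceil,$$
and suppose that $y$ exceeds a large constant. Then $\log^4n\le\ell\le M/24$. Fix a rank $m\in[M/4,3M]$, and put $a=m-\ell$ and $b=m+\ell$. On $\Omega_n$, (4.6) gives $\rho(a)\asymp q(v)$ and $\rho(b)/\rho(a)=1+O(\theta)$. Also $p_k(b)\ge\pi_k-\rho(b)\ge\pi_k/2$.

By stochastic ordering and (A.1), the following inequalities hold for all $j\ge m$, all $i<m$ and $k=1,2$, except with conditional probability at most $C\exp(-cy^{1/4})$:
$$N_k(j)\le(1+\theta)\pi_kj,\qquad N_k(a,j]\le(1+\theta)\pi_k(j-a),\qquad N_3(a,j]\ge(1-\theta)\rho(a)(j-a),$$
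$$N_k(i,b]\ge(1-\theta)p_k(b)(b-i),\qquad N_3(i,b]\le(1+\theta)\rho(b)(b-i).$$

On this event, Lemma 4.1(b) with left endpoint $0$ gives $f_k(m)\le(1+\theta)\pi_k$. The second inequality of Lemma 4.1(c) then gives
$$r(m)\le\max_{k}\frac{(1+\theta)^2\pi_k\,\rho(b)}{(1-\theta)p_k(b)}\le\rho(m)\bigl\{1+C(\theta+q(v))\bigr\}<1 .$$
Consequently $f_k(m)=1-r(m)-f_{k'}(m)\ge\pi_k-C(\theta+q(v))$. The first inequality of Lemma 4.1(c) now gives
$$r(m)\ge\min_k\frac{(1-\theta)f_k(m)\,\rho(a)}{(1+\theta)\pi_k}\ge\rho(m)\bigl\{1-C(\theta+q(v))\bigr\}.$$

Apply these two bounds on a grid of mesh $\ell$ in $[M/4,3M]$, which has $O(y^{1/4})$ points. The corresponding inspection times span $I_v$. Between neighbouring grid points $\widehat R_n$ is monotone, and $R$ changes by a factor $1+O(\theta)$. Hence
$$\mathbb P_T\bigl(e_v>C(y^{-1/4}+q(v))\bigr)\lesssim y^{1/4}\exp(-cy^{1/4})\lesssim1/y .$$
On $I_v$ we have $n\bar GR\asymp y$ and $R\asymp q(v)$. Since $y$ at least doubles when $v$ doubles, the sum of these probabilities over the dyadic $v\le v_0$ with $y\ge y_1$ is $\lesssim1/y_1$. It is less than $\epsilon$ for large $y_1$. ∎

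## References

[1] Chen, K. and Lo, S.-H. (1997). On the rate of uniform convergence of the product-limit estimator: strong and weak laws. *Ann. Statist.* **25** 1050–1087.

[2] Csörgő, M. and Horváth, L. (1992). Invariance principles for logarithmic averages. *Math. Proc. Cambridge Philos. Soc.* **112** 195–205.

[3] Erdős, P. and Hunt, G. A. (1953). Changes of sign of sums of random variables. *Pacific J. Math.* **3** 673–687.

[4] Groeneboom, P., Maathuis, M. H. and Wellner, J. A. (2008). Current status data with competing risks: Consistency and rates of convergence of the MLE. *Ann. Statist.* **36** 1031–1063.

[5] Groeneboom, P., Maathuis, M. H. and Wellner, J. A. (2008). Current status data with competing risks: Limiting distribution of the MLE. *Ann. Statist.* **36** 1064–1089.

[6] Hudgens, M. G., Satten, G. A. and Longini, I. M. (2001). Nonparametric maximum likelihood estimation for competing risks survival data subject to interval censoring and truncation. *Biometrics* **57** 74–80.

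[7] Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* **7** 349–382.

[8] Jewell, N. P., van der Laan, M. and Henneman, T. (2003). Nonparametric estimation from current status data with competing risks. *Biometrika* **90** 183–197.

[9] Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34** 33–58.

[10] Kulikov, V. N. and Lopuhaä, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* **34** 742–768.

[11] Lévy, P. (1937). *Théorie de l'addition des variables aléatoires.* Gauthier-Villars, Paris.

[12] Maller, R. A. and Zhou, S. (1992). Estimating the proportion of immunes in a censored sample. *Biometrika* **79** 731–739.

[13] Malov, S. V. (2019). Nonparametric estimation for a current status right-censored data model. *Statistica Neerlandica*. doi:10.1111/stan.12180.

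[14] Malov, S. V. (2019). Uniform convergence rate of nonparametric maximum likelihood estimator for the current status data with competing risks. arXiv:1909.06164.

[15] Sen, A. and Tan, F. (2008). Cure-rate estimation under Case-1 interval censoring. *Statistical Methodology* **5** 106–118.

[16] Stute, W. and Wang, J.-L. (1993). The strong law under random censorship. *Ann. Statist.* **21** 1591–1607.

[17] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[18] Wang, J.-G. (1987). A note on the uniform consistency of the Kaplan–Meier estimator. *Ann. Statist.* **15** 1313–1316.

[19] Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statistica Sinica* **3** 501–515.
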